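\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\Hyp}{\mathrm{Hyp}}
\newcommand{\err}{\mathrm{err}}

\title{Approximating the Multi-Attribute Hamilton Rule:\\
Exact Locality Gaps for Binary Attributes\\ and a Sharp NP-Hardness Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The multi-attribute Hamilton rule selects $k$ candidates, each described by $p$ attributes, so that the distributions of their attribute values are closest to given targets in the $L^1$ distance. Lang and Skowron approximated this rule by a local search that exchanges up to $\ell$ candidates at a time. They stated an additive guarantee tending to $p/2$ for $\ell=2$ and binary attributes, and asked about larger $\ell$. For binary attributes we determine the worst-case error of a local optimum exactly, for all $k$ and $\ell$. Its supremum over $k$ is $2\binom{2\ell}{\ell}/(4^\ell+\binom{2\ell}{\ell})$ per attribute. This is $6/11$ for $\ell=2$, so the stated guarantee is incorrect. It is $10/21$ for $\ell=3$, and asymptotically $2/\sqrt{\pi\ell}$. For attributes with at most $q$ values we also give a deterministic polynomial-time algorithm with additive error at most $p\sqrt{2(q-1)/(\pi k)}$. For every fixed $q\ge2$ it is {\sf NP}-hard to improve this bound by any constant factor, even if some committee matches all the targets.
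\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose that a charity needs two auditors. It would like a woman and a man, it would like one person from each of its two regions, and it would like both to be outsiders. Four people are available:

\begin{center}
\begin{tabular}{c|ccc}
Name & Gender & Region & Status\\ \hline
Alice & $F$ & North & insider\\
Bruno & $M$ & South & insider\\
Clara & $F$ & South & outsider\\
David & $M$ & North & outsider
\end{tabular}
\end{center}

Clara and David meet all three requirements. Yet if the charity starts with Alice and Bruno and tries to replace one person at a time, it sees no reason to move: whatever it gains on status it loses on gender or on region. Here the remedy is to replace two people at once. With larger committees and more attributes, how much does it help to replace two, three, or $\ell$ people at once? And how well can an arbitrary efficient procedure do?

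These questions come from the work of Lang and Skowron~\cite{LS}, and the table is the smallest case of one of their examples. Their \emph{multi-attribute Hamilton rule} chooses a committee of size $k$ that minimises the sum, over $p$ attributes, of the $L^1$ distances between the actual and the desired distributions. This sum lies in $[0,2p]$. It is {\sf NP}-hard to decide whether it can be zero, so approximation is measured additively. The main technical result of~\cite{LS} concerns binary attributes with targets that are multiples of $1/k$. It states that local search has error at most $p$ for $\ell=1$, and at most
\begin{equation}\label{eq:LS}
\frac{\ln(k/2)}{2\ln(k/2)-1}\Big(1+\frac6k\Big)p
\end{equation}
for $\ell=2$. The authors give lower bounds of $2p/3$ and $2p/7$, respectively, and leave larger values of $\ell$ open.

Our first result (Theorem~\ref{thm:local}) is the exact worst-case error for binary attributes, for every $k$ and $\ell$. The upper bound needs no assumption on the targets. Taking the supremum over $k$ gives the following errors per attribute.

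\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|ccccc}
 & $\ell=1$ & $\ell=2$ & $\ell=3$ & $\ell=4$ & $\ell\to\infty$\\ \hline
lower bound in~\cite{LS} & $2/3$ & $2/7$ & -- & -- & --\\
upper bound stated in~\cite{LS}, $k\to\infty$ & $1$ & $1/2$ & -- & -- & --\\
exact value & $2/3$ & $6/11$ & $10/21$ & $70/163$ & $\sim 2/\sqrt{\pi\ell}$
\end{tabular}
\end{center}

Since $6/11>1/2$, the bound~\eqref{eq:LS} is false for large $k$. Example~\ref{ex:counter} gives a counterexample and identifies a faulty step in its proof. Exchanges of three candidates do bring the error below $p/2$, and the error per attribute tends to zero as $\ell$ grows. For attributes with a bounded number of values we find the asymptotics of this decay (Theorem~\ref{thm:localq}).

Our second result concerns all polynomial-time algorithms. If each attribute has at most $q$ values, rounding a linear program gives error at most
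\[
c_q\,\frac{p}{\sqrt k},\qquad\text{where } c_q=\sqrt{\frac{2(q-1)}{\pi}},
\]
for every $k$ and all rational targets (Theorem~\ref{thm:lp}). The order $p/\sqrt k$ is what standard randomised rounding yields. Our contribution is the constant and its optimality: for each fixed $q\ge 2$, no smaller constant can be achieved in polynomial time unless ${\sf P}={\sf NP}$ (Theorem~\ref{thm:hard}).

Section~\ref{sec:prelim} collects the facts about sampling that we need, and Section~\ref{sec:model} describes the model. The results are proved in Section~\ref{sec:main}. We compare them with earlier work in Section~\ref{sec:related}, discuss their scope in Section~\ref{sec:discussion}, and conclude in Section~\ref{sec:conclusion}. The proofs of four auxiliary lemmas are in the appendix.

\section{Preliminaries: Sampling With and Without Replacement}\label{sec:prelim}

We write $[n]=\{1,\ldots,n\}$ and $x^+=\max(x,0)$. By $\Bin(\ell,\theta)$ we denote a binomial random variable. By $\Hyp(n,a,\ell)$ we denote the number of marked elements in a uniformly random $\ell$-element subset of an $n$-element set with $a$ marked elements. We use two theorems of Hoeffding, valid for every convex function $\varphi\colon\mathbb R\to\mathbb R$.
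\begin{description}
\item[(H1)] $\E\varphi(\Hyp(n,a,\ell))\le\E\varphi(\Bin(\ell,a/n))$ \cite[Theorem~4]{H63}.
\item[(H2)] If $S$ is a sum of $k$ independent $\{0,1\}$-valued variables and $\E S=k\theta$, then $\E\varphi(S)\le\E\varphi(\Bin(k,\theta))$ \cite[Theorem~3]{H56}.
\end{description}

The behaviour of local search is governed by the expected distance between two independent samples. For $1\le\ell\le n$ and $0\le a\le n$, let $H,H'$ be independent copies of $\Hyp(n,a,\ell)$, and let $B,B'$ be independent copies of $\Bin(\ell,\theta)$. We set
\begin{align*}
\mu_{n,\ell}(a)&=\E|H-H'|, & \psi_\ell(\theta)&=\E|B-B'|,\\
\beta_{n,\ell}&=\frac1\ell\max_{0\le a\le n}\mu_{n,\ell}(a), & \beta_\ell&=\binom{2\ell}{\ell}4^{-\ell}.
\end{align*}
Explicitly,
\[
\mu_{n,\ell}(a)=\binom n\ell^{-2}\sum_{i,j=0}^{\ell}|i-j|\binom ai\binom{n-a}{\ell-i}\binom aj\binom{n-a}{\ell-j}.
\]

\begin{lemma}\label{lem:mu}
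Let $1\le s\le\ell\le n$ and $0\le a\le n$. Then:
\begin{enumerate}
\item[(a)] $\mu_{n,s}(a)\ge\frac s\ell\,\mu_{n,\ell}(a)$;
\item[(b)] $n\,\mu_{n,\ell}(a)\le(n+1)\,\mu_{n+1,\ell}(a)$;
\item[(c)] $\mu_{n,\ell}(a)\le\psi_\ell(a/n)$, and $\mu_{n,\ell}(a)\to\psi_\ell(\theta)$ if $\ell$ is fixed, $n\to\infty$ and $a/n\to\theta$;
\item[(d)] $\psi_\ell$ is concave on $[0,1]$, and its maximum is $\psi_\ell(1/2)=\ell\beta_\ell$.
\end{enumerate}
In particular, $\beta_{n,\ell}\le\beta_\ell$ and $\lim_{n\to\infty}\beta_{n,\ell}=\beta_\ell$.
\end{lemma}

The next lemma follows from de Moivre's formula for the mean deviation of the binomial distribution.

\begin{lemma}\label{lem:binomial}
Let $h_k(s)=\sqrt{2s(k-s)/(\pi k)}$. For every $\theta\in[0,1]$ and every integer $s$ with $0\le s\le k$, we have $\E|\Bin(k,\theta)-s|\le|k\theta-s|+h_k(s)$.
\end{lemma}

\section{The Model}\label{sec:model}

We use the model of~\cite{LS}, but write $\tau$ for the targets, so that $\pi$ keeps its usual meaning. An instance has a set $C$ of candidates, a committee size $k\le|C|$, and $p$ attributes. Attribute $i$ has $q_i$ values, and it partitions $C$ into the sets $C_i^1,\ldots,C_i^{q_i}$ of candidates who hold these values. It is \emph{binary} if $q_i=2$. It comes with a probability vector $(\tau_i^1,\ldots,\tau_i^{q_i})$, its \emph{target}. The targets are \emph{natural} if all the numbers $k\tau_i^j$ are integers. In computational statements the targets are rational.

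A \emph{committee} is a set $A\subseteq C$ of size $k$. Its \emph{loss} and its \emph{error} are
\[
f(A)=\frac1k\sum_{i,j}\big|\,|A\cap C_i^j|-k\tau_i^j\big|
\qquad\text{and}\qquad
\err(A)=f(A)-\min_B f(B),
\]
where $B$ ranges over committees. The multi-attribute Hamilton rule returns a committee with error zero. A committee with loss zero is \emph{perfect}. An \emph{$\alpha$-additive-approximation algorithm} always returns a committee with error at most $\alpha$.

The local search algorithm of~\cite{LS} starts from a random committee. As long as it can lower the loss by exchanging at most $\ell$ members, it does so. For fixed $\ell$ and natural targets it takes polynomial time. Every committee can be the starting point, so the possible outputs are exactly the local optima defined below.

\begin{definition}
A committee $A$ is \emph{$\ell$-locally optimal} if $f(B)\ge f(A)$ for every committee $B$ with $|A\setminus B|\le\ell$. The \emph{locality gap} $\Gamma_q(k,\ell)$ is the supremum of $\err(A)/p$ over all $\ell$-locally optimal committees $A$ in all instances with committee size $k$ and at most $q$ values per attribute.
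\end{definition}

\section{Computing Approximately Optimal Committees}\label{sec:main}

\subsection{Local Search for Binary Domains}

We compare a local optimum with an optimal committee by making a random exchange of size $\ell$ between them. The following lemma describes the effect on one attribute value. In it, $d$ is the number of seats that the value lacks, $G$ is the gain from moving all the way to the optimal committee, and $g$ is the expected gain from the random exchange.

\begin{lemma}\label{lem:key}
Let $1\le\ell<n$ and $a,b\in\{0,\ldots,n\}$. Let $H=\Hyp(n,a,\ell)$ and $Y=\Hyp(n,b,\ell)$ be independent. For real $d$ put
\[
G(d)=|d|-|d-(b-a)|,\qquad g(d)=|d|-\E|d-(Y-H)|.
\]
Then
\begin{equation}\label{eq:key}
g(d)\ \ge\ \frac\ell n\,G(d)-\mu_{n,\ell}(a)\Big(1-\frac{G(d)^+}{n}\Big).
\end{equation}
\end{lemma}

\begin{proof}
Write $\mu=\mu_{n,\ell}(a)$ and $D=b-a$. Replacing $(a,b,d)$ by $(n-a,n-b,-d)$ changes none of the numbers $G(d)$, $g(d)$ and $\mu$, so we may assume that $D\ge0$.

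Split the $b$ marked elements of the set from which $Y$ is sampled into a first group of size $a$ and a second group of size $D$. Let $Y_0$ and $W$ count the sampled elements in the two groups, and let $Z=Y_0-H$. Then $Y-H=Z+W$. The variables $Y_0$ and $H$ are independent and identically distributed, so $\E|Z|=\mu$ and $\E Z^+=\mu/2$. Moreover, $0\le W\le D$ and $\E W=\ell D/n$.

\medskip\noindent\emph{Case 1: $D=0$ or $d\le D/2$.} Here $G(d)\le0$. By convexity,
\[
\E|d-W|\le\Big(1-\frac\ell n\Big)|d|+\frac\ell n|d-D|.
\]
Together with $\E|d-Z-W|\le\E|d-W|+\mu$, this gives~\eqref{eq:key}.

\medskip\noindent\emph{Case 2: $d\ge D>0$.} Here $G(d)=D$. Let $R=D-W$. From $|x|=x+2(-x)^+$ we get
\begin{equation}\label{eq:overshoot}
g(d)=\frac{\ell D}{n}-2\,\E(Z+W-d)^+\ \ge\ \frac{\ell D}n-2\,\E(Z-R)^+.
\end{equation}
Each sample leaves out $n-\ell$ elements, so $0\le R\le n-\ell$ and $H\ge a-(n-\ell)$. Since $Y_0\le a$, we also have $Z\le n-\ell$. It follows that
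\begin{equation}\label{eq:pointwise}
(Z-R)^+\le Z^+\Big(1-\frac{R}{n-\ell}\Big).
\end{equation}
Indeed, both sides vanish if $Z\le0$. Otherwise the right-hand side is nonnegative and equals $Z-R\frac{Z}{n-\ell}\ge Z-R$.

Conditionally on $Y_0=y$, the variables $Z$ and $R$ are independent. The conditional expectation of $Z^+$ is $\E(y-H)^+$, which is nondecreasing in $y$. The conditional expectation of $R$ is $D\big(1-\frac{\ell-y}{n-a}\big)$, where $n-a\ge D>0$. Hence that of $1-\frac R{n-\ell}$ is nonincreasing in $y$. A nondecreasing and a nonincreasing function of the same random variable have nonpositive covariance, so~\eqref{eq:pointwise} yields
\[
\E(Z-R)^+\le\E Z^+\cdot\Big(1-\frac{\E R}{n-\ell}\Big)=\frac\mu2\Big(1-\frac Dn\Big).
\]
Substituting this into~\eqref{eq:overshoot} gives~\eqref{eq:key}.

\medskip\noindent\emph{Case 3: $D/2<d<D$.} On $[D/2,D]$ the function $g(d)=d-\E|d-Z-W|$ is concave. The right-hand side of~\eqref{eq:key} is affine there, because $G(d)=2d-D\ge0$. By the first two cases the inequality holds at both endpoints, so it holds on the whole interval.
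\end{proof}

Next we construct bad local optima. As in the examples of~\cite{LS}, there are two disjoint committees. They are both exact on some attributes and disagree completely on the others. To protect the worse committee against all small exchanges at once, we include every attribute with a prescribed distribution on both committees.

\begin{lemma}\label{lem:construction}
Let $q\ge2$ and $1\le\ell\le k$. Let $a_1,\ldots,a_q$ be nonnegative integers with sum $k$, and let $\beta=\frac1{2\ell}\sum_j\mu_{k,\ell}(a_j)$. There is an instance with $2k$ candidates, natural targets and at most $q$ values per attribute that has both a perfect committee and an $\ell$-locally optimal committee with loss $\frac{2\beta}{1+\beta}\,p$.
\end{lemma}

\begin{proof}
Let $C$ be the union of disjoint sets $A$ and $B$ of size $k$. Let $\mathcal F$ be the set of all maps $C\to[q]$ that take each value $j$ exactly $a_j$ times on $A$ and exactly $a_j$ times on $B$. The number $\beta$ is rational, say $\beta=u/v$ with integers $u\ge0$ and $v\ge1$. We create:
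\begin{itemize}
\item for each map in $\mathcal F$, $v$ attributes given by this map, with target $(a_1/k,\ldots,a_q/k)$;
\item $u|\mathcal F|$ binary attributes equal to $1$ on $A$ and to $2$ on $B$, with target $(0,1)$.
\end{itemize}
Then $p=(u+v)|\mathcal F|$, the committee $B$ is perfect, and $f(A)=2u|\mathcal F|=\frac{2\beta}{1+\beta}p$.

Replace any $s$ members of $A$ with any $s$ members of $B$, where $1\le s\le\ell$. The total loss on attributes of the second kind falls by $u|\mathcal F|\cdot2s/k$. For a uniformly random map in $\mathcal F$, the numbers of removed and of added candidates with value $j$ are independent copies of $\Hyp(k,a_j,s)$. By Lemma~\ref{lem:mu}(a), the total loss on attributes of the first kind thus rises from zero to
\[
\frac{v|\mathcal F|}{k}\sum_j\mu_{k,s}(a_j)\ \ge\ \frac{v|\mathcal F|}{k}\cdot2s\beta=u|\mathcal F|\cdot\frac{2s}k .
\]
So the exchange does not lower the loss.
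\end{proof}

The two lemmas match.

\begin{theorem}\label{thm:local}
For binary domains and all $1\le\ell\le k$,
\[
\Gamma_2(k,\ell)=\frac{2\beta_{k,\ell}}{1+\beta_{k,\ell}}.
\]
This value is attained by an instance with natural targets and a perfect committee. Consequently,
\[
\sup_{k\ge\ell}\Gamma_2(k,\ell)=\lim_{k\to\infty}\Gamma_2(k,\ell)=\frac{2\binom{2\ell}{\ell}}{4^\ell+\binom{2\ell}{\ell}},
\]
which is asymptotic to $2/\sqrt{\pi\ell}$ as $\ell\to\infty$.
\end{theorem}

\begin{proof}
For the lower bound, choose $a$ maximising $\mu_{k,\ell}(a)$ and apply Lemma~\ref{lem:construction} to $(a,k-a)$. Since $\mu_{k,\ell}(k-a)=\mu_{k,\ell}(a)$, we get $\beta=\beta_{k,\ell}$.

For the upper bound, let $A$ be $\ell$-locally optimal, let $A^*$ be optimal, and let $n=|A\setminus A^*|\le k$. If $n\le\ell$, then $\err(A)=0$, so assume that $n>\ell$. Obtain $A'$ from $A$ by removing a uniformly random $\ell$-element subset of $A\setminus A^*$ and adding an independent uniformly random $\ell$-element subset of $A^*\setminus A$. For each attribute $i$, let $G_i$ and $g_i$ be the numbers from Lemma~\ref{lem:key} for
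\[
a=|(A\setminus A^*)\cap C_i^1|,\qquad b=|(A^*\setminus A)\cap C_i^1|,\qquad d=k\tau_i^1-|A\cap C_i^1|.
\]
The two values of a binary attribute contribute equally to the loss, so
\[
\err(A)=\frac2k\sum_iG_i\qquad\text{and}\qquad 0\ge f(A)-\E f(A')=\frac2k\sum_ig_i.
\]
We have $\mu_{n,\ell}(a)\le\ell\beta_{n,\ell}$ and $0\le1-G_i^+/n\le1-G_i/n$. Thus Lemma~\ref{lem:key} gives
\[
\frac{g_i}{\ell}\ge(1+\beta_{n,\ell})\frac{G_i}{n}-\beta_{n,\ell}.
\]
Summing over $i$, we obtain
\[
\sum_iG_i\le p\,\frac{n\beta_{n,\ell}}{1+\beta_{n,\ell}}=p\,\Phi(n,n\beta_{n,\ell}),\qquad\text{where }\Phi(x,y)=\frac{xy}{x+y}.
\]
For $x>0$ and $y\ge0$ the function $\Phi$ is nondecreasing in each argument, and $n\beta_{n,\ell}\le k\beta_{k,\ell}$ by Lemma~\ref{lem:mu}(b). We may therefore replace $n$ with $k$, which proves the upper bound. The remaining claims follow from the last sentence of Lemma~\ref{lem:mu} and from Stirling's formula.
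\end{proof}

\begin{example}\label{ex:counter}
Let $\ell=2$, let $k$ be even, and apply Lemma~\ref{lem:construction} to $(k/2,k/2)$. The variable $\Hyp(k,k/2,2)$ takes each of the values $0$ and $2$ with probability $r=\frac{k-2}{4(k-1)}$. Hence $\mu_{k,2}(k/2)=4r(1-r)$ and
\[
\beta=\frac{(k-2)(3k-2)}{8(k-1)^2}.
\]
For $k=2000$ we obtain a $2$-locally optimal committee with error greater than $0.545\,p$, in an instance with binary attributes and natural targets. The expression~\eqref{eq:LS} is smaller than $0.541\,p$. So Theorem~5 of~\cite{LS} does not hold.

Its proof relies on Lemma~3 of~\cite{LS}, according to which the constraints
\[
x_i\ge\frac{A_i}{2n-2(i-1)},\qquad A_i\ge A_{i-1}-2x_{i-1}\ \ (i\ge2),\qquad y_i\ge\frac{x_i}{2n-2(i-1)-1}
\]
for $i\in[n]$ imply $\sum_iy_i\ge|A_1|\ln n/(4n)$. Take $A_1=2$, $x_1=1$, $y_1=1/(2n-1)$, and set all other variables to zero. The constraints hold, but the conclusion fails for every $n\ge4$. \qed
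\end{example}

\subsection{Local Search for Larger Domains}

For larger domains the same two lemmas give bounds that agree asymptotically.

\begin{theorem}\label{thm:localq}
Let $q\ge2$, $\ell\ge1$ and $\beta=\frac{q}{2\ell}\psi_\ell(1/q)$. Then
\[
\frac{2\beta}{1+\beta}\ \le\ \sup_{k\ge\ell}\Gamma_q(k,\ell)\ \le\ 2\beta\ \le\ \sqrt{\frac{2(q-1)}{\ell}}.
\]
For fixed $q$ and $\ell\to\infty$, the supremum is asymptotic to $2\sqrt{(q-1)/(\pi\ell)}$.
\end{theorem}

\begin{proof}
For the first inequality, use Lemma~\ref{lem:construction} with $a_j=k/q$, let $k\to\infty$ through multiples of $q$, and apply Lemma~\ref{lem:mu}(c).

For the second, add unused values with target zero so that every attribute has exactly $q$ values. Take $A$, $A^*$, $n>\ell$ and $A'$ as in the previous proof, and define $a_{ij}$, $G_{ij}$ and $g_{ij}$ as there, with value $j$ in place of value $1$. Now $\err(A)=\frac1k\sum_{i,j}G_{ij}$ and $\sum_{i,j}g_{ij}\le0$. Since $\sum_ja_{ij}=n$, parts (c) and (d) of Lemma~\ref{lem:mu} give $\sum_j\mu_{n,\ell}(a_{ij})\le q\psi_\ell(1/q)=2\ell\beta$. By Lemma~\ref{lem:key},
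\[
0\ge\frac\ell n\sum_{i,j}G_{ij}-2\ell\beta p,
\]
so $\err(A)\le2\beta pn/k\le2\beta p$.

Finally, $\psi_\ell(1/q)$ is the expected absolute value of a sum of $\ell$ independent, identically distributed variables with mean zero and variance $2(q-1)/q^2$. It is therefore at most $\sqrt{2\ell(q-1)}/q$. By the central limit theorem (and uniform integrability, as the normalised sums have variance one), it is asymptotic to $\sqrt{2/\pi}$ times this bound.
\end{proof}

\subsection{Rounding a Linear Program}

For fixed $\ell$, the locality gap does not vanish as the committee grows. We now give a polynomial-time algorithm whose error per attribute does.

A \emph{fractional committee} is a vector $x\in[0,1]^C$ with $x(C)=k$, where $x(S)=\sum_{c\in S}x_c$. We round it by the \emph{pivotal method} of Deville and Till\'e~\cite{DT} (see also Srinivasan~\cite{Sri}). Fix an order on $C$. While $x$ is not integral, let $c$ and $c'$ be its first two fractional coordinates, let $s=x_c+x_{c'}$, and change the pair $(x_c,x_{c'})$ as follows:
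\begin{itemize}
\item if $s\le1$, to $(s,0)$ with probability $w=x_c/s$, and to $(0,s)$ otherwise;
\item if $s>1$, to $(1,s-1)$ with probability $w=(1-x_{c'})/(2-s)$, and to $(s-1,1)$ otherwise.
\end{itemize}
Each step preserves the sum and the expectations of the coordinates, and it reduces the number of fractional ones. The outcome is a random committee $A_x$ with $\Pr[c\in A_x]=x_c$.

Part (a) of the next lemma is a consequence of (H2) and of the strong Rayleigh property of the pivotal method, due to Br\"and\'en and Jonasson~\cite{BJ}. We include a proof for completeness.

\begin{lemma}\label{lem:pivotal}
Let $x$ be a fractional committee and let $S\subseteq C$.
\begin{enumerate}
\item[(a)] Suppose that $|A_x\cap S|$ always lies in $\{u,\ldots,u+\kappa\}$, for integers $u\ge 0$ and $\kappa\ge1$. Then for every convex $\varphi$,
\[
\E\varphi(|A_x\cap S|)\le\E\varphi\big(u+\Bin(\kappa,(x(S)-u)/\kappa)\big).
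\]
\item[(b)] For rational $x$, a committee $A$ with $f(A)\le\E f(A_x)$ can be found deterministically in polynomial time.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:lp}
There is a deterministic polynomial-time algorithm that, for arbitrary domains and rational targets, returns a committee $A$ with
\[
\err(A)\ \le\ \sqrt{\frac{2}{\pi k}}\ \sum_{i,j}\sqrt{\tau_i^j(1-\tau_i^j)}.
\]
If every attribute has at most $q$ values, then $\err(A)\le c_q\,p/\sqrt k$, where $c_q=\sqrt{2(q-1)/\pi}$.
\end{theorem}

\begin{proof}
Let $T_{ij}$ be the random variable with values in $\{\lfloor k\tau_i^j\rfloor,\lceil k\tau_i^j\rceil\}$ and mean $k\tau_i^j$. Put $\varphi_{ij}(y)=\E|y-T_{ij}|$. This function is convex and piecewise linear, with at most three pieces. If $y$ is an integer, then $y-T_{ij}$ cannot take both a positive and a negative value, so $\varphi_{ij}(y)=|y-k\tau_i^j|$. By linear programming we find a fractional committee $x$ that minimises $\sum_{i,j}\varphi_{ij}(x(C_i^j))$. The minimum is at most $k\min_Bf(B)$. We return the committee from Lemma~\ref{lem:pivotal}(b).

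Fix $i$ and $j$, and let $S=C_i^j$. Lemma~\ref{lem:pivotal}(a), with $u=0$ and $\kappa=k$, and Lemma~\ref{lem:binomial} show that for every $s\in\{0,\ldots,k\}$,
\begin{equation}\label{eq:round}
\E\big|\,|A_x\cap S|-s\big|\le|x(S)-s|+h_k(s).
\end{equation}
Average this over $s$ distributed as $T_{ij}$. As $h_k$ is concave on $[0,k]$, we get
\[
\E\varphi_{ij}(|A_x\cap S|)\le\varphi_{ij}(x(S))+h_k(k\tau_i^j).
\]
Summing over $i$ and $j$ and dividing by $k$ gives the first bound. The second follows because $\sum_j\sqrt{\tau_i^j(1-\tau_i^j)}\le\sqrt{q_i-1}$, by the Cauchy--Schwarz inequality.
\end{proof}

If there are few attributes, it pays to round a vertex solution.

\begin{proposition}\label{prop:few}
For binary domains and rational targets, a committee with error at most $\frac pk\sqrt{(p+1)/\pi}$ can be found deterministically in polynomial time.
\end{proposition}

\begin{proof}
In the previous proof, replace $x$ by a vertex of the polytope of fractional committees with the same values $x(C_i^1)$, $i\in[p]$. This polytope is cut out of a cube by $p+1$ equations, so the set $F$ of fractional coordinates has size at most $p+1$. If $F$ is empty, then $x$ is an optimal committee. Otherwise, any two outcomes of the rounding differ by an exchange of at most $\kappa=\min(x(F),|F|-x(F))\le(p+1)/2$ members. So, for each $S$, Lemma~\ref{lem:pivotal}(a) applies with this $\kappa$ and some $u$.

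It follows that~\eqref{eq:round} holds with $\sqrt{\kappa/(2\pi)}$, the maximum of $h_\kappa$, in place of $h_k(s)$. For $u\le s\le u+\kappa$ this comes from Lemma~\ref{lem:binomial}, and for other $s$ the left-hand side equals $|x(S)-s|$. Summing over the $2p$ values bounds the error by $\frac{2p}{k}\sqrt{\kappa/(2\pi)}\le\frac pk\sqrt{(p+1)/\pi}$.
\end{proof}

\subsection{Hardness of Approximation}

We now show that the constant $c_q$ is the best possible. An instance of \textsc{LabelCover} consists of a bipartite graph $(U,V,E)$, alphabets $\Sigma$ and $\Sigma'$, and a map $\rho_{uv}\colon\Sigma\to\Sigma'$ for each edge $uv$. A labelling assigns elements of $\Sigma$ to $U$ and elements of $\Sigma'$ to $V$. It satisfies $uv$ if $\rho_{uv}$ maps the label of $u$ to the label of $v$. We use the following standard consequence of the PCP theorem and parallel repetition~\cite{ALMSS,Raz,Feige}.
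\begin{quote}
For every $\delta>0$ there are finite alphabets $\Sigma,\Sigma'$ such that, on biregular graphs, it is {\sf NP}-hard to distinguish instances in which some labelling satisfies all edges from instances in which every labelling satisfies at most a $\delta$ fraction of the edges.
\end{quote}

We may assume that $|U|=|V|=N$, that the graph is regular, and that $N$ exceeds any given constant. To arrange this, choose a constant $r$, replace each vertex of $U$ by $r|V|$ copies and each vertex of $V$ by $r|U|$ copies, and replace each edge by a complete bipartite graph whose edges carry the same map. The best fraction of satisfied edges clearly does not fall. It does not rise either, since a labelling of the copies gives a labelling of the original graph with the same expected fraction, by choosing a random copy of each vertex.

To keep the number of attributes polynomial we use limited independence. For fixed $t$ and $q$ and a finite set $I$, one can list in polynomial time a multiset of maps $I\to\mathbb Z_q$ such that the values of a uniformly random member are uniform and $t$-wise independent. For prime $q$, evaluate all polynomials of degree less than $t$ at $|I|$ distinct points of a field of characteristic $q$ and size $O(|I|)$, and apply a surjective linear map to $\mathbb Z_q$ (cf.~\cite{Joffe}). For other $q$, take the product of these constructions over the prime factors of $q$, counted with multiplicity, and identify the $q$ resulting values with $\mathbb Z_q$.

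The next lemma is a simple case of the known principle that limited independence nearly preserves the distribution of a sum (see, e.g.,~\cite{DGJSV}).

\begin{lemma}\label{lem:fool}
For every $\zeta>0$ there is an integer $t$ with the following property. Let $(Y_e)$ be finitely many $t$-wise independent variables with $\E Y_e=0$ and $|Y_e|\le w_e$. Let $(Y'_e)$ be independent variables such that each $Y'_e$ is distributed as $Y_e$. Then
\[
\E\Big|\sum_eY_e\Big|\ge\E\Big|\sum_eY_e'\Big|-\zeta\Big(\sum_ew_e^2\Big)^{1/2}.
\]
\end{lemma}

\begin{theorem}\label{thm:hard}
Fix $q\ge2$ and $\varepsilon\in(0,1)$. Among instances with natural targets and at most $q$ values per attribute, it is {\sf NP}-hard to distinguish those that have a perfect committee from those in which every committee has loss greater than $(1-\varepsilon)c_q\,p/\sqrt k$.
\end{theorem}

\begin{proof}
The idea is as follows. A committee that encodes a satisfying labelling will split, on almost every attribute, into groups of $q$ members with all $q$ different values. If there is no good labelling, then few members can be grouped, and a committee does essentially no better than $k$ candidates with independent random values. The remaining attributes stop a committee from spending its seats on many labels of a few vertices.

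\medskip\noindent\emph{Constants.} Choose a rational $\eta\in(0,\varepsilon/4)$ and set
\[
K=1+\frac{3q}{\eta^2},\qquad L=\Big\lceil\frac{2qK}{\eta^2}\Big\rceil,\qquad\delta=\frac1{qL^3},\qquad\zeta=\frac{\eta\,c_q}{q\sqrt{qK}}.
\]
Let $t$ be given by Lemma~\ref{lem:fool}. Write $m(n)=\E|\Bin(n,1/q)-n/q|$. By the central limit theorem, $m(n)\sim c_q\sqrt n/q$. Take a $\Delta$-regular instance of \textsc{LabelCover} for this $\delta$, with $N$ so large that $k=qN$ satisfies
\begin{equation}\label{eq:clt}
m(k)\ge(1-\eta)\,c_q\sqrt k/q.
\end{equation}
Decompose its edges into perfect matchings, viewed as bijections $M_1,\ldots,M_\Delta\colon U\to V$.

\medskip\noindent\emph{Construction.} The candidates are the triples $(u,s,\sigma)\in U\times\mathbb Z_q\times\Sigma$, and the committee size is $k$. We call $s$ the \emph{layer} and $(u,s)$ the \emph{slot} of such a candidate. There are exactly $k$ slots.

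A \emph{routing} is a map $J\colon\mathbb Z_q\to[\Delta]$. It sends the slot $(u,s)$ to the vertex $v=M_{J(s)}(u)$, and it places the candidate $(u,s,\sigma)$ in the \emph{cell} $(v,\rho_{uv}(\sigma))\in V\times\Sigma'$. Each vertex of $V$ receives one slot from each layer. There are two kinds of attributes.
\begin{itemize}
\item \emph{Tests.} There is one for each routing $J$ and each member $y$ of a $t$-wise independent multiset of maps $V\times\Sigma'\to\mathbb Z_q$. A candidate of layer $s$ whom $J$ places in cell $e$ has value $y(e)+s\in\mathbb Z_q$. The target is uniform.
\item \emph{Guards.} There is one for each member $y$ of a $4$-wise independent multiset of maps from the slots to $\{-1,1\}$. A candidate in slot $z$ has value $y(z)$. The target of each value is the fraction of slots on which $y$ takes it.
\end{itemize}
We replicate all tests equally often, and all guards equally often, so that the guards form exactly an $\eta$ fraction of the attributes. The targets are natural, and the construction takes polynomial time.

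\medskip\noindent\emph{Completeness.} Suppose that a labelling $\lambda$ satisfies all edges, and select the candidates $(u,s,\lambda(u))$. There is one in each slot, so all guards are matched exactly. Under any routing, the cell $(v,\lambda(v))$ contains one member from each layer, and the other cells contain no members. The $q$ members in a cell have different values, so all tests are matched exactly too.

\medskip
From now on, assume that no labelling satisfies more than a $\delta$ fraction of the edges. Let $A$ be any committee, and let $n_z$ be the number of its members in slot $z$.

\medskip\noindent\emph{Step 1: the guards.} Since $\sum_z(n_z-1)=0$, the loss on the guard $y$ is
\[
\frac2k\Big|\sum_{z:\,y(z)=1}(n_z-1)\Big|=\frac{|Q|}{k},\qquad\text{where }Q=\sum_z(n_z-1)y(z).
\]
For random $y$, $4$-wise independence gives $\E Q^2=\sum_zn_z^2-k$ and $\E Q^4\le3(\E Q^2)^2$. By H\"older's inequality, $(\E Q^2)^3\le(\E|Q|)^2\,\E Q^4$, and so $\E|Q|\ge\sqrt{\E Q^2/3}$. If $\sum_zn_z^2>Kk$, the guards alone contribute more than
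\[
\eta p\sqrt{\frac{K-1}{3k}}=p\sqrt{\frac qk}\ge\frac{c_q\,p}{\sqrt k}
\]
to the loss, and we are done. We may therefore assume that
\begin{equation}\label{eq:spread}
\sum_zn_z^2\le Kk.
\end{equation}

\medskip\noindent\emph{Step 2: different layers rarely meet.} Call a slot \emph{heavy} if $n_z>L$, and \emph{light} otherwise. There are at most $k/L$ heavy slots. Given a routing $J$, call $v\in V$ \emph{bad} if it receives a heavy slot, or if one of its cells contains members of $A$ from two different layers. Call it \emph{good} otherwise. Let $b_J$ be the number of bad vertices.

Fix layers $s\ne s'$, and choose $J$ and $v$ uniformly at random. The slots of these layers that are sent to $v$ are $(u,s)$ and $(u',s')$, where $u$ and $u'$ are independent uniform neighbours of $v$. Let $\gamma$ be the probability that both slots are light and have members in a common cell.

Consider the following random labelling. Each $u\in U$ takes the label of a uniformly random member in slot $(u,s)$. Each $v\in V$ chooses a uniformly random neighbour $u'$ and a uniformly random member $(u',s',\sigma')$ in slot $(u',s')$, and takes the label $\rho_{u'v}(\sigma')$. Where a slot has no members, the label is arbitrary. This labelling satisfies a uniformly random edge with probability at least $\gamma/L^2$. Hence $\gamma\le\delta L^2$, and
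\[
\E_J\,b_J\le\frac kL+\binom q2N\delta L^2\le\frac{2k}L.
\]
Let $k_J$ be the number of members sent to good vertices. The other members occupy at most $qb_J$ slots, so $k-k_J\le\sqrt{qb_JKk}$ by~\eqref{eq:spread} and the Cauchy--Schwarz inequality. By concavity of the square root,
\begin{equation}\label{eq:good}
\E_J\,k_J\ge k-k\sqrt{2qK/L}\ge(1-\eta)k.
\end{equation}

\medskip\noindent\emph{Step 3: the tests.} Fix a routing $J$ and a value $j\in\mathbb Z_q$, and let $y$ be random. Let $w_{e,s}$ be the number of members of layer $s$ in cell $e$, and let $w_e=\sum_sw_{e,s}$. The number of members with value $j$ on the test $(J,y)$, minus $k/q$, equals $\sum_eY_e$, where
\[
Y_e=w_{e,\,j-y(e)}-\frac{w_e}q.
\]
These variables are $t$-wise independent, with $\E Y_e=0$ and $|Y_e|\le w_e$. As each vertex receives $q$ slots,
\[
\sum_ew_e^2\le\sum_{v\in V}\Big(\sum_{z\text{ sent to }v}n_z\Big)^2\le q\sum_zn_z^2\le qKk.
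\]
By Lemma~\ref{lem:fool}, for independent variables $Y_e'$ with the same distributions,
\begin{equation}\label{eq:fooled}
\E\Big|\sum_eY_e\Big|\ge\E\Big|\sum_eY_e'\Big|-\frac{\eta\,c_q\sqrt k}{q}.
\end{equation}

We apply the conditional form of Jensen's inequality three times. First, deleting the terms of cells at bad vertices does not increase $\E|\sum_eY_e'|$, because the terms are independent and have mean zero.

Second, an occupied cell $e$ at a good vertex contains members of only one layer. So $Y_e'$ is distributed as $w_e(\xi_{e,I_e}-1/q)$, where $\xi_{e,1},\ldots,\xi_{e,w_e}$ are copies of $\Bin(1,1/q)$, the index $I_e$ is uniform in $[w_e]$, and all these variables are independent. Given all the $\xi$'s, this term has conditional expectation $\sum_{r=1}^{w_e}(\xi_{e,r}-1/q)$. Hence $\E|\sum_eY_e'|\ge m(k_J)$.

Third, given the sum of $k$ independent, identically distributed variables, the sum of the first $k_J$ of them has conditional expectation $k_J/k$ times the total. Hence $m(k_J)\ge\frac{k_J}{k}m(k)$.

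Now substitute these bounds into~\eqref{eq:fooled}, sum over the $q$ values $j$, divide by $k$, and average over $J$. By~\eqref{eq:good} and~\eqref{eq:clt}, the average loss on a test is at least
\[
\frac qk\Big((1-\eta)m(k)-\frac{\eta\,c_q\sqrt k}{q}\Big)\ge\big((1-\eta)^2-\eta\big)\frac{c_q}{\sqrt k}\ge(1-3\eta)\frac{c_q}{\sqrt k}.
\]
There are $(1-\eta)p$ tests, so $f(A)\ge(1-4\eta)c_q\,p/\sqrt k>(1-\varepsilon)c_q\,p/\sqrt k$.
\end{proof}

When a perfect committee exists, the error of a committee equals its loss. An algorithm with error at most $(1-\varepsilon)c_q\,p/\sqrt k$ would thus distinguish the two cases of Theorem~\ref{thm:hard}. Together with Theorem~\ref{thm:lp}, this locates the threshold.

\begin{corollary}\label{cor:threshold}
Assume that ${\sf P}\ne{\sf NP}$, and fix $q\ge2$ and $c>0$. On instances with at most $q$ values per attribute, the multi-attribute Hamilton rule has a deterministic polynomial-time $(cp/\sqrt k)$-additive-approximation algorithm if and only if $c\ge\sqrt{2(q-1)/\pi}$.
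\end{corollary}

\section{Related Work}\label{sec:related}

\subsection{Multi-Attribute Apportionment and Covariate Balance}

The rule, the local search algorithm, the additive measure of its quality, and the question about larger exchanges are all due to Lang and Skowron~\cite{LS}. We also follow them in accounting for gains attribute by attribute. Their argument pairs the members of the two committees and counts cancellations among the pairs, whereas ours samples from the two committees independently. We know of no later analysis of their algorithm.

With natural targets, the same objective appears in the design of observational studies as the \emph{minimum imbalance problem}. It is solvable in polynomial time for two attributes and {\sf NP}-hard for three; see Hochbaum and Rao~\cite{HR} and the account in~\cite{HLR}.

\subsection{Committees with Quotas and Sortition}

Bredereck et al.~\cite{BFILS} and Celis, Huang and Vishnoi~\cite{CHV} maximise the score of a committee subject to quotas. The latter apply dependent rounding to a fractional committee and accept small violations of the quotas, which is also the approach of Theorem~\ref{thm:lp}. Flanigan et al.~\cite{FGGP} use Beck--Fiala rounding to select sortition panels, moving the count of each value by at most $p$ seats. For binary attributes this gives error at most $2p^2/k$, which Proposition~\ref{prop:few} improves. The order $p^{3/2}/k$ in that proposition is the one suggested by Spencer's discrepancy theorem~\cite{Spencer}, and we claim no novelty for it.

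\subsection{Rounding and Its Limits}

Approximating a convex combination by an average of $k$ sampled points, with error of order $1/\sqrt k$, is Maurey's empirical method~\cite{Pisier}. Chauvet and Ruiz-Gazen~\cite{CR} compare the variance of the pivotal method with that of sampling with replacement. A bound on the variance alone would give $\sqrt{q-1}$ in place of $c_q$.

Dudycz et al.~\cite{DMMS}, for proportional approval voting, and Barman, Fawzi and Ferm\'e~\cite{BFF}, for concave coverage problems, analyse rounding through the convex order and match it by reductions in the style of Feige~\cite{Feige}. Theorems~\ref{thm:lp} and~\ref{thm:hard} follow this pattern, and Step~2 of our reduction is the usual decoding argument. Their guarantees are constant factors for maximisation problems, while we have to control deviations of order $\sqrt k$ in counts of order $k$. Hardness at this scale was shown by Charikar, Newman and Nikolov~\cite{CNN} for the maximum discrepancy of a set system, without a sharp constant.

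\section{Discussion of the Results and of Their Scope}\label{sec:discussion}

\subsection{The Number of Attributes}

Our lower bounds use many attributes: exponentially many in $k$ in Lemma~\ref{lem:construction}, and polynomially many in Theorem~\ref{thm:hard}. They identify the best guarantees that are proportional to $p$, which is the form considered in~\cite{LS}. They do not identify the best guarantee for every pair $(p,k)$. Indeed, for binary attributes Proposition~\ref{prop:few} gives less than $c_2\,p/\sqrt k$ whenever $p<2k-1$.

\subsection{The Starting Committee}

The locality gap describes the worst output of local search, as do the guarantees in~\cite{LS}. Lemma~\ref{lem:construction} does not show that a random starting committee is likely to lead to a bad local optimum. One can also start local search from the committee of Theorem~\ref{thm:lp}. The result is locally optimal and retains the guarantee of that theorem.

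\section{Conclusion}\label{sec:conclusion}

We have found the exact locality gap of the multi-attribute Hamilton rule on binary domains, for every committee size and every exchange size. This corrects the published bound for exchanges of two candidates and answers the question about larger exchanges. For domains of size at most a fixed $q$, we have shown that $\sqrt{2(q-1)/\pi}$ is the smallest constant $c$ for which error $cp/\sqrt k$ can be guaranteed in polynomial time, unless ${\sf P}={\sf NP}$. It remains open to close the gap in Theorem~\ref{thm:localq} for $q\ge3$ and fixed $\ell$, and to find the best polynomial-time guarantee when there are far fewer attributes than seats.

\appendix
\section{Proofs of the Auxiliary Lemmas}

We begin with de Moivre's formula. Let $0<s<k$ be integers, let $\theta=s/k$, and let $P_j=\Pr[\Bin(k,\theta)=j]$. Since $(k-j)\theta P_j=(j+1)(1-\theta)P_{j+1}$, we have
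\[
(j-s)P_j=(1-\theta)\big(jP_j-(j+1)P_{j+1}\big).
\]
Summing over $j\ge s$ and doubling gives
\begin{equation}\label{eq:demoivre}
\E|\Bin(k,s/k)-s|=\frac{2s(k-s)}{k}\,P_s.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:mu}]
Consider a uniformly random $\ell$-element subset of $[n]$, and let $H$ be the number of its marked elements.

(a) Choose $s$ of its elements uniformly at random. The result is a uniformly random $s$-element subset of $[n]$, and its number of marked elements has conditional expectation $\frac s\ell H$. Do this for two independent samples and apply Jensen's inequality to the difference.

(b) With probability $\ell/(n+1)$, replace a uniformly random element of the sample with a new, unmarked element $n+1$. The result is a uniformly random $\ell$-element subset of $[n+1]$. Each element of the sample is replaced with probability $1/(n+1)$, so the new number of marked elements has conditional expectation $\frac n{n+1}H$. Conclude as in (a).

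(c) Apply (H1) to each of the two independent variables in turn, keeping the other fixed. The limit holds because $\Hyp(n,a,\ell)$ converges in distribution to $\Bin(\ell,\theta)$ on the finite set $\{0,\ldots,\ell\}$.

(d) Integrating the Fej\'er kernel shows that every integer $z$ satisfies
\[
|z|=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{1-\cos zu}{1-\cos u}\,du.
\]
The characteristic function of $B-B'$ is $|1-\theta+\theta e^{\mathrm iu}|^{2\ell}$. Therefore
\[
\psi_\ell(\theta)=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{1-\big(1-2\theta(1-\theta)(1-\cos u)\big)^\ell}{1-\cos u}\,du.
\]
For each $u$, the base of the $\ell$-th power is a nonnegative convex function of $\theta$, so the power is convex. Thus $\psi_\ell$ is concave. It is also symmetric about $1/2$, where it therefore attains its maximum. For $\theta=1/2$, the variable $B+(\ell-B')$ is distributed as $\Bin(2\ell,1/2)$, and~\eqref{eq:demoivre} gives $\psi_\ell(1/2)=\ell\beta_\ell$.
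\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:binomial}]
Couple $\Bin(k,\theta)$ and $\Bin(k,s/k)$ so that one is always at least the other. Their expected distance is then $|k\theta-s|$, so it suffices to treat $\theta=s/k$. The cases $s=0$ and $s=k$ are trivial. For the others, use Stirling's formula in Robbins' form: $n!=\sqrt{2\pi n}\,(n/e)^ne^{r_n}$ with $\frac1{12n+1}<r_n<\frac1{12n}$. The numbers $r_n$ are positive and decreasing, so
\[
P_s=\sqrt{\frac{k}{2\pi s(k-s)}}\;e^{r_k-r_s-r_{k-s}}\le\sqrt{\frac{k}{2\pi s(k-s)}}.
\]
Substituting this into~\eqref{eq:demoivre} gives the bound $h_k(s)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pivotal}]
(a) Let $F_x(z)=\E\prod_{c\in A_x}z_c$, and let $\mathbb H$ be the open upper half of the complex plane. We show that $F_x(z)\ne0$ whenever all $z_c$ lie in $\mathbb H$. We use induction on the number of fractional coordinates, over all ground sets and all integer sums. If $x$ is integral, then $F_x$ is a monomial.

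Otherwise let $c$, $c'$, $s$ and $w$ be as in the first step of the method. Obtain $\tilde x$ by merging $c$ and $c'$ into one coordinate $*$, in the position of $c$, with value $s$ if $s\le1$ and $s-1$ if $s>1$. Write $F_{\tilde x}=F_0+z_*F_1$, where $F_0$ and $F_1$ do not involve $z_*$. After the first step, one of $c$ and $c'$ is settled, and the other plays the role of $*$ in the rest of the process. With $\bar z=wz_c+(1-w)z_{c'}\in\mathbb H$, we thus have
\[
F_x=\begin{cases}
F_0+\bar zF_1&\text{if }s\le1,\\[2pt]
\bar zF_0+z_cz_{c'}F_1=\bar z\,\big(F_0+\frac{z_cz_{c'}}{\bar z}F_1\big)&\text{if }s>1.
\end{cases}
\]
The number $z_cz_{c'}/\bar z=(w/z_{c'}+(1-w)/z_c)^{-1}$ also lies in $\mathbb H$. In both cases the induction hypothesis gives $F_x(z)\ne0$.

The polynomial $P(\omega)=\E\,\omega^{|A_x\cap S|}$ arises from $F_x$ by putting $z_c=\omega$ for $c\in S$ and $z_c=1$ for $c\notin S$. If $\omega\in\mathbb H$, then multiplying all arguments by $e^{\mathrm i\alpha}$, for small $\alpha>0$, moves them all into $\mathbb H$. Since $F_x$ is homogeneous, $P(\omega)\ne0$. The coefficients of $P$ are real and nonnegative, so all its roots are real and nonpositive. Hence $P(\omega)/\omega^u$, a polynomial of degree at most $\kappa$ with value $1$ at $1$, is a product of $\kappa$ factors $1-\theta_r+\theta_r\omega$ with $\theta_r\in[0,1]$. In other words, $|A_x\cap S|-u$ is distributed as a sum of $\kappa$ independent $\{0,1\}$-valued variables. Its mean is $x(S)-u$, and (H2) applies.

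(b) After any given number of steps, the coordinates touched so far form a prefix of the initially fractional ones. At most one of them is still fractional, and its value is the fractional part of the sum over the prefix. So the length of the prefix, this value, and the probability $w$ in the next step do not depend on the random choices. We can therefore compute the distribution of $|A_x\cap S|$ by dynamic programming over the steps. A state records which touched coordinate, if any, is fractional, and how many coordinates in $S$ equal $1$. There are polynomially many states, and all probabilities have polynomial bit length. Hence $\E f(A_x)$ can be computed in polynomial time.

If $x'$ and $x''$ are the two possible results of the first step, then
\[
\E f(A_x)=w\,\E f(A_{x'})+(1-w)\,\E f(A_{x''}).
\]
We move to the vector with the smaller expectation and repeat. After at most $|C|$ steps we reach the required committee.
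\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fool}]
By scaling we may assume that $\sum_ew_e^2=1$. Let $S=\sum_eY_e$ and $S'=\sum_eY_e'$, let $t\ge2$ be even, and let $T>0$. The first $t$ moments of $S$ and $S'$ agree. For real $\lambda$ we have $\E e^{\lambda Y'_e}\le\cosh(\lambda w_e)\le e^{\lambda^2w_e^2/2}$, and hence $\E\cosh(\lambda S')\le e^{\lambda^2/2}$. Taking $\lambda=2T$ gives
\[
\frac{\E S^t}{t!}=\frac{\E (S')^t}{t!}\le(2T)^{-t}e^{2T^2}.
\]
The function $\cos x$ differs from its Taylor polynomial of order $t-1$ by at most $x^t/t!$. So, for $0<u\le T$,
\[
|\E\cos uS-\E\cos uS'|\le2\Big(\frac u{2T}\Big)^te^{2T^2}\le2^{1-t}e^{2T^2}\,\frac{u^2}{T^2}.
\]
For $u>T$ we bound the left-hand side by $2$. The identity $|x|=\frac2\pi\int_0^\infty\frac{1-\cos ux}{u^2}\,du$ now gives
\[
\big|\E|S|-\E|S'|\big|\le\frac2\pi\cdot\frac{2^{1-t}e^{2T^2}+2}{T}.
\]
Take $T=2/\zeta$, and take $t$ so large that $2^{1-t}e^{2T^2}\le1$. The right-hand side is then at most $3\zeta/\pi<\zeta$.
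\end{proof}

\end{document}
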